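# A Minimax Nonnegative Garrote for Ultra-High-Dimensional Additive Models With Concurvity

Claude

*Autonomous unpublished manuscript*

Antoniadis, Gijbels, and Verhasselt (2012) established consistency of the nonnegative garrote with P-splines, at a suboptimal rate, for a fixed number of covariates with regular densities. We construct a polynomial-time garrote with splines of degree $q$ for $d$ covariates having any unknown distribution on $[0,1]^d$, where $4\log(nd)\le n$. It needs a known bound $R$ on the conditional root mean square of the response and on the sum of the $L_2$-norms of the derivatives of the components. With probability at least $1-1/n$, it selects no zero component and estimates every component of Hölder smoothness $\beta\in(1,q+1]$ with squared empirical error at most of order
$$\min_K\Big\{K^{-2\beta}+\frac{v_1+\dots+v_K}{n}\Big\}+\frac{v_1\log(nd)}{n}.$$
Here $v_1\ge v_2\ge\cdots$ are the nonlinear variance inflation factors of the covariate. Neither $\beta$ nor these factors need be known. For fixed $R$ and Hölder radius, this rate, capped at one, is minimax at that confidence level under any prescribed bound on the cumulative factors.

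KEY WORDS: Additive modeling; Balancing weights; Concurvity; Minimax rate; Nonnegative garrote; Variable selection

## 1. INTRODUCTION

Variable selection is hardest when the covariates nearly determine one another. The concrete data studied by Antoniadis, Gijbels, and Verhasselt (2012), hereafter AGV, are of this kind. The ingredients are measured per cubic meter, so adding one means removing others. The nonlinear form of such collinearity is called concurvity (see Donnell, Buja, and Stuetzle 1994).

We observe $n$ independent copies of $(Y,X_1,\dots,X_d)$ following
$$Y_i=f_0+\sum_{j=1}^d f_j(X_{ij})+\varepsilon_i. \tag{1}$$
The main result of AGV, their Theorem 3, assumes fixed $d$, components in $C^{q+1}$, and univariate and bivariate densities bounded away from zero and infinity. Let $\kappa_n=n^{-(q+1)/(2q+3)}$. If the garrote parameter satisfies $\kappa_n\ll\theta/n\to0$, zero components are removed with probability tending to one, and the largest squared component error is $O_P((\theta/n)^2)$. This is slower than the optimal $\kappa_n^2$, and the effect of dependence is hidden in the constant.

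For large $d$, Huang, Horowitz, and Wei (2010) proved selection consistency of the adaptive group Lasso, and Tan and Zhang (2019), among others, obtained optimal rates for the sum of the components. Gregory, Mammen, and Wahl (2021) obtained oracle accuracy for a single component. They assume Gaussian errors, density bounds, compatibility conditions, and approximately sparse projections of one covariate on the others. Ferrere, Gamboa, and Loubes (2026) treat unknown designs with $d<n$ and a joint density bounded above and below. Optimal selection thresholds were studied by Butucea and Stepanova (2017) and Liu (2025).

The closest work on concurvity is Wahl (2014). In terms of the canonical correlations $\rho_1\ge\rho_2\ge\cdots$ between one covariate and the rest, his variance bound for $K$ basis functions gives the order
$$\frac1n\Big\{K+\frac{1}{1-\rho_1^2}\sum_{k\le K}\rho_k^2\Big\}.$$
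It requires a sup-norm condition and fewer basis functions in total than observations. For covariates that differ by noise of size $b\to0$, Jiang, Fan, and Fan (2010) found an estimator with pointwise variance of order $1/(nb^2)$.

This article determines the minimax rate for the loss used by AGV as a function of $n$, $d$, and all the canonical correlations, when the total size of the components is bounded. A garrote attains it in polynomial time, with no density, compatibility, or sparse projection condition, and with only two conditional moments for the errors. In its variance term, each $\rho_k^2$ is divided by $1-\rho_k^2$ instead of $1-\rho_1^2$. The dimension adds only a parametric term. For the design in the first simulation of AGV, with correlation $\rho$, the rate is
$$n^{-2\beta/(2\beta+1)}+\frac{\log(nd)}{n(1-\rho)},$$
capped at one. To obtain these results we replace the backfitted P-spline by a different smoother in the same B-spline basis.

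Section 2 describes the garrote and the measure of concurvity. Section 3 gives the estimator and the main results, Section 4 treats two designs, and Section 5 discusses limitations. All proofs are in the supplementary materials at the end.

## 2. NONNEGATIVE GARROTE AND CONCURVITY

### 2.1 Functional Nonnegative Garrote

Let $\tilde f_j$ be initial estimates, with vectors of fitted values $\tilde{\mathbf f}_j$. The garrote of Breiman (1995), in the functional form of Yuan (2007) and Cantoni, Flemming, and Ronchetti (2011), is $\hat f_j=\hat c_j\tilde f_j$, where the $\hat c_j\ge0$ minimize
$$\frac12\Big\|\mathbf Y-\bar Y\mathbf 1-\sum_jc_j\tilde{\mathbf f}_j\Big\|_2^2+\theta\sum_jc_j. \tag{2}$$
Our initial estimates are already adjusted for the other covariates. We therefore mainly use Breiman's formula for orthogonal designs,
$$\hat c_j=\big(1-\theta_j/\|\tilde{\mathbf f}_j\|_2^2\big)_+, \tag{3}$$
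with $\hat c_j=0$ if $\tilde{\mathbf f}_j=\mathbf 0$. Corollary 1 returns to (2).

### 2.2 Nonlinear Variance Inflation Factors

Let $\mathcal H_j$ be the space of centered, square-integrable functions of $X_j$. Let $\Pi_j$ and $\Pi_{-j}$ be the orthogonal projections on $\mathcal H_j$ and on the closure of $\sum_{l\ne j}\mathcal H_l$. On $\mathcal H_j$, put $\mathcal I_j=\Pi_j(I-\Pi_{-j})$. Then $\langle g,\mathcal I_jg\rangle$ is the variance of $g(X_j)$ left unexplained by additive functions of the other covariates. Define
$$\frac1{v_{jk}}=\sup_F\ \inf_{g\in F,\ \langle g,g\rangle=1}\langle g,\mathcal I_jg\rangle,\qquad V_j(K)=\sum_{k=1}^Kv_{jk},$$
where $F$ runs over closed subspaces of $\mathcal H_j$ of codimension less than $k$. Set $v_{jk}=1$ for $k>\dim\mathcal H_j$. Thus $v_{jk}=1/(1-\rho_{jk}^2)$, where $\rho_{jk}$ is the $k$th canonical correlation, and $\infty\ge v_{j1}\ge v_{j2}\ge\dots\ge1$.

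Under the density bounds of AGV, every $v_{j1}$ is finite provided that additive decompositions are unique in $L_2$. Indeed, the Gram operator on $\mathcal H_1\times\dots\times\mathcal H_d$ is then injective and differs from the identity by a Hilbert–Schmidt operator, so it is invertible.

## 3. OPTIMALITY OF NONNEGATIVE GARROTE WITH BALANCED SPLINES

Throughout, $n,d\ge2$, $0<\alpha\le1/n$, and
$$L=4\log(d/\alpha)\le n.$$
Let $\mathcal W$ be the absolutely continuous functions on $[0,1]$ with $J(g)=(\int_0^1g'^2)^{1/2}<\infty$. We write $\mathbf g_l$ for the vector of values of $g$, or of $g_l$, at $X_{1l},\dots,X_{nl}$. When component $j$ is considered, $|g|$ is the standard deviation of $g(X_j)$, and
$$\|g\|_n^2=n^{-1}\|\mathbf g_j\|_2^2,\qquad |g|_n=\min_c\|g-c\|_n.$$
Let $\mathcal S_K$ be the $(K+q)$-dimensional space of splines of degree $q\ge1$ on $K$ equal intervals. Let $\mathcal K=\{1,2,4,\dots\}\cap[1,n]$.

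*Assumption 1.*

1. $X\in[0,1]^d$, $\mathrm E(\varepsilon\mid X)=0$, and $\mathrm Ef_j(X_j)=0$ for $j=1,\dots,d$.
2. For a known $R>0$, $\mathrm E(Y^2\mid X)\le R^2$ and $\sum_jJ(f_j)\le R$.

The estimator has three ingredients: a linear smoother computed from the design, a trimming rule, and a choice of $K$ followed by the garrote.

### 3.1 Balanced Spline Smoother

Fix $j$ and $K\in\mathcal K$, and let $\mathbf u_1,\dots,\mathbf u_n$ be the coordinate vectors of $\mathbb R^n$. Minimize $e\ge\sqrt{L/n}$ over linear maps $H:\mathbb R^n\to\mathcal S_K$, subject to:

- (a) $\sum_i|H\mathbf u_i|_n^2\le e^2$, and $L|H\mathbf y|_n^2\le e^2\|\mathbf y\|_2^2$ for all $\mathbf y$;
- (b) $|H\mathbf g_l|_n\le eJ(g)$ for all $l\ne j$ and $g\in\mathcal W$;
- (c) $|H\mathbf h_j-h|_n\le eJ(h)$ for all $h\in\mathcal S_K$;
- (d) $|H\mathbf g_j|_n^2\le32|g|_n^2+e^2J(g)^2$ for all $g\in\mathcal W$.

Call a solution $(H_{jK},e_{jK})$, and center its outputs to have empirical mean zero. The pair $(0,1)$ is feasible, so $e_{jK}\le1$.

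In (b) and (d) it suffices to consider piecewise linear interpolants, which minimize $J$ for given values at the design points. By Schur complements, the problem is then a semidefinite program in $(H,e^2)$ of size polynomial in $n$ and $d$. Solving it to within a factor of two in $e$ only changes the constants below.

Choosing weights to control worst-case bias follows Javanmard and Montanari (2014) and Hirshberg and Wager (2021). Juditsky and Nemirovski (2018) use semidefinite programs for vector targets. Our contribution here is the following bound, valid for every design distribution.

*Theorem 1.* With probability at least $1-\alpha/2$, for all $j$ and $K\in\mathcal K$,
$$e_{jK}\le70\sqrt{\{qV_j(K)+v_{j1}L\}/n}.$$

### 3.2 Sequential Trimming

The rule takes vectors $w_1,\dots,w_n$, positive semidefinite matrices $\Sigma_1,\dots,\Sigma_n$, and a number $\eta>0$.

1. Put $\tau=\eta^2/L$ and $A_0=\tau I$. Carry out Steps 2 and 3 for $i=1,\dots,n$.
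2. Put $\tilde A_i=A_{i-1}+3\Sigma_i$. Set $\delta_i=1$ if $\|w_i\|_2^2\le\tau$ and $w_i^\top\tilde A_i^{-1}w_i\le1/2$. Otherwise set $\delta_i=0$.
3. Put $A_i=\tilde A_i-\delta_iw_iw_i^\top$.

*Lemma 1.* Let $Z_1,\dots,Z_n$ be independent, and let $w_i$ be a function of $Z_i$ with $\mathrm Ew_iw_i^\top\preceq\Sigma_i$, where $\Sigma_i$ is nonrandom. Suppose that $\Sigma=\sum_i\Sigma_i$ satisfies $\operatorname{tr}\Sigma\le\eta^2$ and $\Sigma\preceq\tau I$. Then $Q=\sum_i\delta_iw_iw_i^\top\preceq4\tau I$.

Moreover, fix $D$ measurable functions $\chi(z,x)$ with $|\chi|\le1$. With probability at least $1-(D+2)\exp(-L)$, we have $\operatorname{tr}Q\le3\eta^2$ and, for each of these functions,
$$\int_0^1\Big\|\sum_i\big[\delta_iw_i\chi(Z_i,x)-\mathrm E\{w_i\chi(Z_i,x)\}\big]\Big\|_2^2dx\le81\eta^2.$$

Sub-Gaussian estimation of a mean vector under two moments is due to Lugosi and Mendelson (2019). See Hopkins (2020) for a polynomial-time method, and Diakonikolas, Kane, and Pensia (2020) for an approach by deleting observations. Our version uses a barrier in the spirit of Batson, Spielman, and Srivastava (2012) and the method of mixtures (de la Peña, Lai, and Shao 2009). We apply it to the responses and, in proving Theorem 1, to the design.

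### 3.3 Selection and Estimation

For each $j$, the estimator is computed as follows.

1. For $K\in\mathcal K$, let $\mathbf a_i$ be the vector of fitted values of $H_{jK}\mathbf u_i$, divided by $\sqrt n$. Run the trimming rule with $w_i=Y_i\mathbf a_i$, $\Sigma_i=R^2\mathbf a_i\mathbf a_i^\top$, and $\eta=Re_{jK}$. Put
$$\tilde f_{jK}=H_{jK}(\delta_1Y_1,\dots,\delta_nY_n)^\top,\qquad\lambda_{jK}=12R\max_{K'\le K}e_{jK'}.$$
2. Following Goldenshluger and Lepski (2011), let $\hat K$ be the smallest minimizer of $\Delta(K)+2\lambda_{jK}$, where
$$\Delta(K)=\max_{K'\ge K}\big(|\tilde f_{jK}-\tilde f_{jK'}|_n-2\lambda_{jK'}\big)_+.$$
3. Put $\tilde f_j=\tilde f_{j\hat K}$ and $\hat f_j^{\rm NNG}=\hat c_j\tilde f_j$, using (3) with $\theta_j=n\lambda_{j1}^2$.

For $1<\beta\le q+1$ and $k=\lceil\beta\rceil-1$, let $\mathcal C^\beta(B)$ contain the functions whose derivatives of orders $1,\dots,k$ are bounded by $B$ and for which $|g^{(k)}(x)-g^{(k)}(y)|\le B|x-y|^{\beta-k}$. Define
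$$r_n^2(\beta,V)=1\wedge\Big[\min_{K\ge1}\Big\{K^{-2\beta}+\frac{V(K)}n\Big\}+\frac{V(1)L}n\Big].$$

*Theorem 2.* Under Assumption 1, with probability at least $1-\alpha$, the following hold simultaneously for all $j$.

1. If $f_j=0$, then $\hat f_j^{\rm NNG}=0$.
2. If $f_j\in\mathcal C^{\beta_j}(B)$ with $1<\beta_j\le q+1$, then
$$\frac1n\|\hat{\mathbf f}_j^{\rm NNG}-\mathbf f_j\|_2^2\le C\,r_n^2(\beta_j,V_j),$$
where $C$ depends only on $q,\beta_j,B,R$. In particular, such a component is selected if $\|f_j\|_n^2>Cr_n^2(\beta_j,V_j)$.

Part 1 holds even under exact concurvity, for any fixed decomposition satisfying Assumption 1. In Part 2, the other components need only satisfy Assumption 1 and may be unidentifiable.

For the criterion used by AGV, the same initial estimator widens the admissible range of $\theta$ and reaches the optimal rate.

*Corollary 1.* Let $d$ and the law of $(X,Y)$ be fixed. Suppose that Assumption 1 holds and that $f_j\in C^{q+1}([0,1])$ and $v_{j1}<\infty$ for all $j$. Compute $\tilde f_j$ with $\alpha=1/n$, and use (2) with $\kappa_n^2\le\theta/n\to0$. Then the selected set equals $\{j:|f_j|>0\}$ with probability tending to one, and
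$$\max_j\|\hat f_j-f_j\|_n^2=O_P\{\kappa_n^2+(\theta/n)^2\}.$$

### 3.4 Lower Bound

Let $V(K)=v_1+\dots+v_K$ for any sequence $\infty>v_1\ge v_2\ge\dots\ge1$, which may depend on $n$. Let $\mathcal M$ be the class of models satisfying Assumption 1 with $f_j\in\mathcal C^\beta(B)$ and $V_j\le V$ for all $j$.

*Theorem 3.* There are $c>0$ and $n_0$, depending only on $\beta,B,R$, such that the following hold for $n\ge n_0$.

1. For every estimator, some model in $\mathcal M$ with Gaussian errors and at most two nonzero components satisfies
$$P\Big(\max_j\|\hat f_j-f_j\|_n^2\ge c\,r_n^2(\beta,V)\Big)>\alpha.$$
2. Every selection rule returns a wrong set with probability greater than $\alpha$ in some model in $\mathcal M$ that has exactly one nonzero component, of variance at least $c(1\wedge v_1L/n)$.

Theorems 2 and 3 show that $r_n^2(\beta,V)$ is the minimax rate over $\mathcal M$ at confidence level $1-\alpha$, with no logarithmic gap. When $v_1L/n$ is the dominant term, the selection threshold is also of optimal order.

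### 3.5 A Growing Number of Components

With $s$ components of constant size, $R$ grows like $s$. Under further conditions, backfitting removes this factor.

*Assumption 2.*

1. At most $s\ge1$ components are nonzero, all belong to $\mathcal C^\beta(B)$, and $V_j\le V$ for all $j$.
2. Each $X_j$ has a density at least $p_0>0$ on $[0,1]$.
3. $\mathrm E\{\exp(u\varepsilon)\mid X\}\le\exp(\sigma^2u^2/2)$ for all real $u$.

Put $r=r_n(\beta,V)$ and $R_\iota=1+2^{-\iota}sB$. Let $K$ be the largest power of two not exceeding $r^{-1/\beta}$. Start from $g_j^{(0)}=0$. For $\iota=0,\dots,\lceil\log_2(1+sB)\rceil$, compute
$$\tilde g_j=g_j^{(\iota)}+H_{jK}\Big(\mathbf Y-\sum_l\mathbf g_l^{(\iota)}\Big),\qquad j=1,\dots,d,$$
and obtain $g_j^{(\iota+1)}$ by applying (3) to $\tilde g_j$ with $\theta_j=n(C_1rR_\iota)^2$. Geometrically decreasing thresholds were used for linear models by Ndaoud (2020).

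*Theorem 4.* Suppose that Assumptions 1.1 and 2 hold. There are positive $c,C_1,C$, depending only on $q,\beta,B,p_0,\sigma$, with the following property. If $s\le c\,r^{-(1-1/\beta)}$, then with probability at least $1-\alpha$ the last iterate selects no zero component and satisfies $\max_j\|g_j-f_j\|_n^2\le Cr^2$.

For $\beta=4$, bounded $v_1$, and $L=O(n^{1/9})$, this gives the univariate rate with $s$ of order $n^{1/3}$. The tuning of this version uses $s$, $r$, and the constants of Assumption 2.

## 4. EXAMPLES

### 4.1 Example 1

Lin and Zhang (2006) and AGV simulate from $X_j=(W_j+tU)/(1+t)$, where $U,W_1,\dots,W_d$ are independent and uniform on $[0,1]$ and $t\ge0$. The common correlation $\rho$ satisfies $1/(1-\rho)=1+t^2$. For $t>0$, the density bounds assumed by AGV fail.

*Proposition 1.* For this design, $V_j(K)\le25K+640t^2$. Moreover, Theorem 3 holds with the design fixed to this one, with $v_1$ replaced by $1+t^2$ and $r_n^2$ replaced by
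$$1\wedge\Big\{n^{-2\beta/(2\beta+1)}+\frac{L}{n(1-\rho)}\Big\}. \tag{4}$$

By Theorem 2, (4) is the minimax rate for this design. The univariate rate is thus attainable exactly when $L/(1-\rho)=O(n^{1/(2\beta+1)})$, which allows $\rho\to1$ polynomially fast.

### 4.2 Example 2

Let each $X_j$ be a strictly increasing function of $G_j$, where $G$ is a nondegenerate Gaussian vector. Let $\mathrm{VIF}_j$ be the ordinary variance inflation factor of $G_j$.

*Proposition 2.* For this design, $V_j(K)\le K+\mathrm{VIF}_j(1+\log K)$.

The bound of Theorem 2 is then at most of order $n^{-2\beta_j/(2\beta_j+1)}+\mathrm{VIF}_j\,L/n$.

## 5. FURTHER DISCUSSION AND CONCLUSIONS

Concurvity affects smoothing through the cumulative inflation $V_j(K)$. It affects the search among $d$ covariates only through the largest factor $v_{j1}$. These two costs add.

The results have several limits. We do not claim that the dependence on $R$, or the range of $s$ in Theorem 4, is optimal. Apart from Example 1, the lower bounds concern classes of designs and not each individual design. When the smoothing term dominates, tests may detect components below our selection threshold, as they do in white noise. Finally, the constants are conservative, the semidefinite programs cost more than P-splines, and we have not studied finite-sample performance.

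## SUPPLEMENTARY MATERIALS: PROOFS

### S.1 Proof of Lemma 1

Write $\mathrm E_{i-1}$ for expectation given $Z_1,\dots,Z_{i-1}$. Put $\ell_i=w_i^\top\tilde A_i^{-1}w_i$ and $\pi_i=\operatorname{tr}(\tilde A_i^{-1}\Sigma_i)$. Then $\pi_i$ is predictable and $\mathrm E_{i-1}\ell_i\le\pi_i$. Since $\delta_i\ell_i\le1/2$, every $A_i$ is positive definite. From $A_n=\tau I+3\Sigma-Q$ we get $Q\preceq4\tau I$.

*Rejection probabilities.* Concavity of $\log\det$ gives $\det A_{i-1}\le\exp(-3\pi_i)\det\tilde A_i$. Also $\det A_i=(1-\delta_i\ell_i)\det\tilde A_i$. Hence
$$\mathrm E_{i-1}\frac{\det A_{i-1}}{\det A_i}\le\exp(-3\pi_i)(1+2\pi_i)\le\exp(-\pi_i).$$
It follows that $\mathrm E\{\exp(\sum_i\pi_i)\det A_0/\det A_n\}\le1$. Since
$$\det A_n/\det A_0\le\exp(3\operatorname{tr}\Sigma/\tau)\le\exp(3L),$$
we have $\sum_i\pi_i\le4L$ except with probability $\exp(-L)$. By Markov's inequality, $p_i=\mathrm E_{i-1}(1-\delta_i)\le2\pi_i+\operatorname{tr}\Sigma_i/\tau$. On the same event, therefore, $\sum_ip_i\le9L$.

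*Bias.* On that event, for every unit vector $u$ and all $\chi$ and $x$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_i\mathrm E_{i-1}\{(1-\delta_i)u^\top w_i\chi(Z_i,x)\}\Big|\le\sum_i\sqrt{p_i\,u^\top\Sigma_iu}\le\sqrt{9L\tau}=3\eta. \tag{5}$$

*Trace.* Since $\exp(y)\le1+2y$ on $[0,1]$, we have $\mathrm E\exp(\operatorname{tr}Q/\tau)\le\exp(2L)$. Thus $\operatorname{tr}Q\le3\eta^2$ except with probability $\exp(-L)$.

*Fluctuations.* Fix $\chi$. Put $\xi_i=\delta_iw_i\chi(Z_i,x)$, $M_x=\sum_i(\xi_i-\mathrm E_{i-1}\xi_i)$, and $G=Q+\Sigma\preceq5\tau I$. The inequality $\exp(y-y^2/2)\le1+y+y^2/2$ holds for all real $y$. For every vector $\zeta$ it gives
$$\mathrm E_{i-1}\exp\{\zeta^\top\xi_i-(\zeta^\top\xi_i)^2/2\}\le\exp\{\zeta^\top\mathrm E_{i-1}\xi_i+\zeta^\top\Sigma_i\zeta/2\}.$$
As $\sum_i\xi_i\xi_i^\top\preceq Q$, we obtain
$$\mathrm E\exp(\zeta^\top M_x-\zeta^\top G\zeta/2)\le1. \tag{6}$$
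Integrating over $\zeta\sim N(0,I/(5\tau))$ yields
$$\mathrm E\Big[\det\{I+G/(5\tau)\}^{-1/2}\exp\{\tfrac12M_x^\top(G+5\tau I)^{-1}M_x\}\Big]\le1.$$
Therefore $\mathrm E\exp\{(\|M_x\|_2^2-2\operatorname{tr}G)/(20\tau)\}\le1$. By Jensen's inequality in $x$ and Markov's inequality, except with probability $\exp(-L)$,
$$\int_0^1\|M_x\|_2^2dx\le2\operatorname{tr}G+20\eta^2. \tag{7}$$
On the trace event the right side is at most $28\eta^2$. Combine this with (5), using $\sqrt{28}+3<9$, and take a union bound. ∎

### S.2 Proof of Theorem 1

Put $\mu=72L/n$.

*Step 1: comparison of norms.* Fix $j$. We claim that, except with probability $n\exp(-L)$, all $g\in\mathcal W$ satisfy
$$|g|_n^2\le4\{|g|^2+\mu J(g)^2\},\qquad|g|^2\le4\{|g|_n^2+\mu J(g)^2\}. \tag{8}$$
If $n<8L$, this follows from $|g|,|g|_n\le J(g)$.

Otherwise write $X_{ij}=F^{-1}(U_i)$, where $F^{-1}$ is the quantile function and the $U_i$ are uniform. Divide $(0,1)$ into $N=\lfloor n/(8L)\rfloor$ equal cells. By Chernoff's bounds, every cell contains between $n/(2N)$ and $2n/N$ of the $U_i$, except with probability $2N\exp(-L)\le n\exp(-L)$.

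The oscillations of $g\circ F^{-1}$ over the cells sum to at most $J(g)$. Replace this function on each cell by its value at the midpoint. The squared error is at most $J(g)^2/N$ in the population $L_2$-norm and $2J(g)^2/N$ in the empirical one. For the resulting step function, the two squared norms agree within a factor of two. Hence each norm of $g$ is at most $\sqrt2$ times the other, plus $3J(g)/\sqrt N$. Square this, use $18/N\le4\mu$, and minimize over constant shifts of $g$ to get (8).

*Step 2: population weights.* We may assume $v_{j1}<\infty$, so that $\mathcal I_j$ is invertible. The splines in $\mathcal S_K$ with population mean zero form a space of dimension $m=K+q-1$. Equip it with the squared norm $|h|^2+\mu J(h)^2$. Choose an orthonormal basis $\phi=(\phi_1,\dots,\phi_m)^\top$ whose elements are also uncorrelated. By (8),
$$|u^\top\phi|_n\le2\|u\|_2\qquad(u\in\mathbb R^m). \tag{9}$$

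Let $w(X)$ have coordinates $(I-\Pi_{-j})\mathcal I_j^{-1}\phi_k$, and put $\nu(g)=\mathrm E\{\phi(X_j)g(X_j)\}$. Then $\|\nu(g)\|_2\le|g|$, and
$$\mathrm Ew=0,\qquad\mathrm E\{w\,g(X_l)\}=1\{l=j\}\,\nu(g),\qquad\mathrm Eww^\top=\big(\langle\phi_k,\mathcal I_j^{-1}\phi_{k'}\rangle\big)_{k,k'}.$$

If $c<1/v_{jk}$, the spectral subspace of $\mathcal I_j$ for $[0,c]$ has dimension less than $k$. On its orthogonal complement, $\mathcal I_j^{-1}\preceq I/c$. Since $|u^\top\phi|\le\|u\|_2$, the Courant–Fischer formula shows that the $k$th largest eigenvalue of $\mathrm Eww^\top$ is at most $v_{jk}$. Its trace is thus at most $V_j(m)\le qV_j(K)$.

*Step 3: sample weights.* Apply Lemma 1 with
$$w_i=w(X_i)/n,\qquad\Sigma_i=\mathrm Eww^\top/n^2,\qquad\eta^2=\{qV_j(K)+v_{j1}L\}/n,$$
and with the $d+1$ functions $1$ and $1\{X_l\le x\}$, $l=1,\dots,d$. Put $T\mathbf y=\sum_i\delta_iw_i(y_i-\bar y)$. If $\bar g$ is the average of the entries of $\mathbf g_l$, then
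$$g(X_{il})-\bar g=g(1)-\bar g-\int_0^1g'(x)1\{X_{il}\le x\}\,dx,$$
and $|g(1)-\bar g|\le J(g)$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\|T\mathbf g_l-1\{l=j\}\nu(g)\|_2\le18\eta J(g)\qquad\text{for all }l\text{ and }g\in\mathcal W. \tag{10}$$

*Step 4: feasibility.* We show that $H\mathbf y=\phi^\top T\mathbf y$ satisfies (a)–(d) with $e=70\eta$.

Condition (a) follows from (9), $\operatorname{tr}Q\le3\eta^2$, and $Q\preceq4\eta^2I/L$. Condition (b) follows from (9) and (10).

For (c), write $h=\mathbf b^\top\phi$ plus a constant. Then $\mathbf b-\nu(h)=\mu\int\phi'h'$, whose norm is at most $\sqrt\mu J(h)\le9\eta J(h)$. Hence $|H\mathbf h_j-h|_n\le54\eta J(h)$.

For (d), (8)–(10) and $\mu\le72\eta^2$ give
$$|H\mathbf g_j|_n^2\le8|g|^2+2592\eta^2J(g)^2\le32|g|_n^2+4896\eta^2J(g)^2.$$

Over all $j$ and $K$, the failure probability, including that of (8), is at most $dn(d+4)\exp(-L)\le\alpha/2$. ∎

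### S.3 Proof of Theorem 2

Write $H=H_{jK}$ and $e=e_{jK}$. By (b), $|H\mathbf 1|_n=0$. Let $g_1,\dots,g_d\in\mathcal W$ and $h\in\mathcal S_K$. Apply (b) to the $g_l$ with $l\ne j$, (c) to $h$, and (d) to $g_j-h$. Using $J(h)\le J(g_j)+J(g_j-h)$, we get
$$\Big|H\sum_l\mathbf g_l-g_j\Big|_n\le e\sum_lJ(g_l)+2eJ(g_j-h)+7|g_j-h|_n. \tag{11}$$

Conditionally on the design, (a) allows us to apply Lemma 1 with $\chi=1$. It gives $|\tilde f_{jK}-H\sum_l\mathbf f_l|_n\le9Re$, except with probability $3\exp(-L)$. By Hoeffding's inequality, the empirical mean of $f_j$ is at most $R\sqrt{L/n}\le\lambda_{j1}$ in absolute value, except with probability $2\exp(-L)$. These events and that of Theorem 1 hold for all $j$ and $K$ with probability at least $1-\alpha$. We work on their intersection.

Put
$$b_K=7\inf\{\|f_j-h\|_\infty:\ h\in\mathcal S_K,\ J(f_j-h)\le R\}.$$
The spline spaces are nested, so $b_K$ is nonincreasing on $\mathcal K$. Taking $h$ constant shows that $b_K\le7R$. By (11),
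$$|\tilde f_{jK}-f_j|_n\le\lambda_{jK}+b_K,\qquad\text{and hence}\qquad\Delta(K)\le2b_K.$$

If $f_j=0$, all $b_K$ vanish. Then $\hat K=1$ and $|\tilde f_j|_n\le\lambda_{j1}$, so $\hat c_j=0$. This proves Part 1.

For Part 2, fix $K\in\mathcal K$. The definition of $\hat K$ gives
$$|\tilde f_j-\tilde f_{jK}|_n\le\begin{cases}\Delta(K)+2\lambda_{j\hat K}\le2\Delta(K)+2\lambda_{jK},&\hat K\ge K,\\ \Delta(\hat K)+2\lambda_{jK}\le\Delta(K)+4\lambda_{jK},&\hat K<K.\end{cases}$$
Thus $|\tilde f_j-f_j|_n\le5(\lambda_{jK}+b_K)$. The garrote moves $\tilde f_j$ by at most $\lambda_{j1}$ in $\|\cdot\|_n$. Including the empirical mean of $f_j$, we obtain
$$\max\{\|\tilde f_j-f_j\|_n,\ \|\hat f_j^{\rm NNG}-f_j\|_n\}\le7\min_{K\in\mathcal K}(\lambda_{jK}+b_K). \tag{12}$$

We use the following approximation result (de Boor and Fix 1973). For $f_j\in\mathcal C^\beta(B)$ with $1<\beta\le q+1$, there is $h_j\in\mathcal S_K$ such that
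$$\|f_j-h_j\|_\infty\le C_qBK^{-\beta},\qquad\|f_j'-h_j'\|_\infty\le C_qBK^{1-\beta}. \tag{13}$$
The second bound is at most $R$ once $K$ exceeds a constant. Together with $b_K\le7R$, this gives $b_K\le CK^{-\beta_j}$ for all $K\in\mathcal K$.

If $r_n(\beta_j,V_j)=1$, Part 2 follows from (12) and $\lambda_{j1}\le12R$. Otherwise the minimizing $K$ in the definition of $r_n$ is less than $n$. Round it down to a power of two and apply (12) and Theorem 1. ∎

### S.4 Proof of Corollary 1

Put $\vartheta=\theta/n$, $S=\{j:|f_j|>0\}$, and $\langle\mathbf x,\mathbf y\rangle_n=\mathbf x^\top\mathbf y/n$. Vector remainders are measured in the corresponding norm. We may take $f_j=0$ outside $S$.

By (12), $\tilde{\mathbf f}_j=\mathbf f_j+O_P(\kappa_n)$. Hence
$$\mathbf z=\mathbf Y-\bar Y\mathbf 1-\sum_{j\in S}\tilde{\mathbf f}_j=\boldsymbol\varepsilon+O_P(\kappa_n).$$
Since $\langle\mathbf f_j,\boldsymbol\varepsilon\rangle_n=O_P(n^{-1/2})$, we have $\langle\tilde{\mathbf f}_j,\mathbf z\rangle_n=O_P(\kappa_n)$. The Gram matrix $G$ of $(\tilde{\mathbf f}_j)_{j\in S}$ converges to the covariance matrix of $(f_j(X_j))_{j\in S}$. This limit is positive definite because all $v_{j1}$ are finite.

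Set $c_j=0$ outside $S$, and
$$c_S=\mathbf 1+G^{-1}\big(\langle\tilde{\mathbf f}_j,\mathbf z\rangle_n-\vartheta\big)_{j\in S}=\mathbf 1+O_P(\kappa_n+\vartheta).$$
These coordinates solve the stationarity equations of (2) and are positive with probability tending to one. The residual is $\boldsymbol\varepsilon+O_P(\kappa_n+\vartheta)$.

For $j\notin S$, Section S.3 shows that, with probability tending to one, $\tilde f_j\in\mathcal S_1$ and $\|\tilde f_j\|_n\le C\sqrt{\log n/n}$. The projection of $\boldsymbol\varepsilon$ on the evaluations of $\mathcal S_1$ is $O_P(n^{-1/2})$. The inner product of $\tilde{\mathbf f}_j$ with the residual is therefore
$$O_P\{\sqrt{\log n/n}\,(\kappa_n+\vartheta)\}=o_P(\vartheta).$$
So, with probability tending to one, the Karush–Kuhn–Tucker conditions hold, strictly outside $S$. As $G$ is then positive definite, $c$ is the unique minimizer of (2). Both claims follow. ∎

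### S.5 Proof of Theorem 3

Take $f_0=0$ and independent $N(0,R^2/2)$ errors. The Kullback–Leibler divergence between the samples under regression functions $f$ and $g$ is $n\mathrm E(f-g)^2/R^2$. For small $c_1,c_2$, all components below lie in $\mathcal C^\beta(B)$ and satisfy $\sum_jJ(f_j)\le R/2$, so Assumption 1 holds.

*Designs.* Define $P_m$ on the grid $\{(k-1/2)/m:1\le k\le m\}$ as follows. With probability $p=m/V(m)$, the $d$ coordinates are independent uniform draws from the grid. Otherwise they all equal one such draw.

Then $\mathcal I_j\succeq pI$ and $\dim\mathcal H_j=m-1$. Hence $V_j(K)\le KV(m)/m$ for $K\le m$, and $V_j(K)\le V(m)+K-m$ for $K>m$. Both bounds are at most $V(K)$.

*The term $v_1L/n$.* Under $P_2$,
$$\mathrm EX_l=1/2,\qquad\operatorname{var}(X_l)\ge1/24,\qquad\mathrm E(X_l-X_1)^2\le1/v_1. \tag{14}$$
Let $\mathbb P_l$ be the law of the sample with regression function $a(x_l-1/2)$, where $a^2=c_1(1\wedge v_1L/n)$. Then $\mathrm{KL}(\mathbb P_l,\mathbb P_1)\le c_1L/R^2$.

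Let $F_l$ be the event that the maximal squared error, computed as if model $l$ were true, is below $a^2/144$. Let $E_l$ be its intersection with $\{n^{-1}\sum_i(X_{il}-1/2)^2\ge1/36\}$. By the triangle inequality, $F_1,E_2,\dots,E_d$ are disjoint.

Suppose that $\mathbb P_l(F_l)\ge1-\alpha$ for all $l$. Then some $l\ge2$ has $\mathbb P_1(E_l)\le2\alpha/d$. For large $n$, Hoeffding's inequality gives $\mathbb P_l(E_l)\ge1/2$. The data processing inequality then yields
$$\mathrm{KL}(\mathbb P_l,\mathbb P_1)\ge\tfrac12\log\{d/(2\alpha)\}-\log2\ge L/16,$$
which is impossible for small $c_1$. This proves the lower bound of order $1\wedge v_1L/n$. Taking $E_l=F_l=\{\text{the selected set is }\{l\}\}$ proves Part 2.

*The smoothing term.* Let $K$ be the largest integer with $K^{-2\beta}\ge V(K)/n$, or $0$ if there is none. Then $K\le n^{1/3}$, and the inner minimum in $r_n^2$ is at most $2V(K+1)/n$. If $K<32$, this is at most $64v_1/n$ and the previous bound suffices. Otherwise it is at most $4V(K)/n$.

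Assume $K\ge32$. Take a smooth $\psi$ supported in $(0,1)$ and antisymmetric about $1/2$, with $\|\psi\|_\infty=\psi(1/4)=1$. For $\omega\in\{0,1\}^K$, put
$$g_\omega(x)=a\sum_{k=1}^K\omega_k\psi(Kx-k+1),\qquad a^2=c_2V(K)/n\le c_2K^{-2\beta}.$$
Use the design $P_{2K}$, with $f_1=g_\omega$ and $f_2=-g_\omega$. Both are centered. The divergence from the zero model is at most $2npa^2/R^2\le4c_2K/R^2$.

The Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9) provides at least $2^{K/8}$ vectors $\omega$ at mutual Hamming distance at least $K/8$. Except with probability $K\exp\{-n/(8K)\}$, each of the $K$ intervals contains at least $n/(2K)$ of the $X_{i1}$. On that event, $\|g_\omega-g_{\omega'}\|_n^2\ge a^2/16$ for distinct vectors in the packing.

By Fano's inequality, every rule for identifying $\omega$ has average error probability at least
$$1-\frac{4c_2K/R^2+\log2}{(K/8)\log2}\ge\frac12$$
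for small $c_2$. Apply this to the rule that picks the $g_\omega$ nearest to $\hat f_1$. For large $n$ and some $\omega$, we get $\|\hat f_1-g_\omega\|_n^2\ge a^2/64$ with probability at least $1/3>\alpha$. The larger of the two lower bounds gives Part 1. ∎

### S.6 Proof of Theorem 4

Take $c<1$, so that $r<1$. The minimizer in the definition of $r$ is at least $r^{-1/\beta}\ge K$. On the event of Section S.2, therefore, (8) holds and $e_{jK}\le70\sqrt q\,r$. Also $K^{-\beta}\le2^\beta r$ and $sKr\le c$.

Conditionally on the design, $\sum_i\varepsilon_i\mathbf a_i$ satisfies (6) with $G=\sigma^2\sum_i\mathbf a_i\mathbf a_i^\top$. By (a) and the derivation of (7), $|H_{jK}\boldsymbol\varepsilon|_n\le5\sigma e_{jK}$ except with probability $\exp(-L)$. The empirical mean of $f_j$ is at most $B\sqrt{L/n}\le Br$ in absolute value, except with probability $2\exp(-L)$. All these events hold for all $j$ with probability at least $1-\alpha$.

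For $h\in\mathcal S_K$, equivalence of norms for polynomials on each knot interval, the density bound, and (8) give
$$J(h)^2\le CK^2|h|^2\le4CK^2\{|h|_n^2+\mu J(h)^2\}.$$
Since $K^2\mu\le72c^2$, for small $c$ we obtain
$$J(h)\le C'K|h|_n. \tag{15}$$

We prove by induction that $\sum_lJ(f_l-g_l^{(\iota)})\le R_\iota$. This is clear for $\iota=0$. Assume it at step $\iota$, and let $h_j$ be as in (13). Apply (11) to the functions $f_l-g_l^{(\iota)}$ and the spline $h_j-g_j^{(\iota)}$. Then
$$|\tilde g_j-f_j|_n\le e_{jK}(5\sigma+R_\iota+2C_qB)+7C_qBK^{-\beta}\le C_1rR_\iota$$
for a suitable $C_1$ that does not depend on $c$.

The garrote therefore removes all zero components, and $|g_j^{(\iota+1)}-f_j|_n\le2C_1rR_\iota$ for the others. By (13) and (15),
$$\sum_jJ(f_j-g_j^{(\iota+1)})\le C_2sKrR_\iota\le R_\iota/2\le R_{\iota+1},$$
provided that $c\le1/(2C_2)$. At the last step $R_\iota\le2$, so $\|g_j-f_j\|_n\le(4C_1+B)r$. ∎

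### S.7 Proofs of Propositions 1 and 2

*Proposition 1, inflation factors.* The case $t=0$ is immediate. For $t>0$, put $Z=tU$ and regard $g\in\mathcal H_j$ as a function of $W_j+Z$. Let $G(z)$ and $\Gamma(z)$ be its mean and variance on $[z,z+1]$. Given $Z$, the covariate $X_j$ is independent of the others. Hence
$$\langle g,\mathcal I_jg\rangle\ge\mathrm E\Gamma(Z),\qquad|g|^2=\mathrm E\Gamma(Z)+\operatorname{var}G(Z).$$
If $|z-z'|\le1/2$, the two unit intervals overlap in length at least $1/2$. Integrating $\{G(z)-G(z')\}^2\le2\{g-G(z)\}^2+2\{g-G(z')\}^2$ over the overlap gives
$$\{G(z)-G(z')\}^2\le4\{\Gamma(z)+\Gamma(z')\}.$$

Divide $[0,t]$ into $k$ equal blocks, and each block into $N=\lceil4t/k\rceil$ equal cells. Within a block, take independent points $Z_0,\dots,Z_N$, with $Z_i$ uniform in cell $i$ and $Z_0$ uniform in cell 1. For $1\le a\le N$,
$$\mathrm E\{G(Z_a)-G(Z_0)\}^2\le4N\sum_{i=1}^N\mathrm E\{\Gamma(Z_{i-1})+\Gamma(Z_i)\}\le12N^2\bar\Gamma,$$
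where $\bar\Gamma$ is the block average of $\Gamma$. Averaging over $a$ shows that the variance of $G$ within the block is at most $12N^2\bar\Gamma$.

Requiring $G$ to have mean zero on every block imposes at most $k-1$ continuous linear constraints on $\mathcal H_j$. Under them, $|g|^2\le(1+12N^2)\mathrm E\Gamma(Z)$. Thus $v_{jk}\le25+384t^2/k^2$, and summation gives the bound on $V_j$.

*Proposition 1, lower bound.* The design satisfies (14) with $v_1=1+t^2$, so the first argument of Section S.5 applies unchanged.

For the second argument, note that the density of $X_1$ is symmetric about $1/2$ and lies between 1 and 2 on $[1/4,3/4]$. Take $V(K)=K$ and $f_2=0$. Replace the bumps by $\psi_k(x)-\psi_k(1-x)$, where $\psi_k(x)=\psi\{4K(x-1/4)-k+1\}$. These functions are centered, have disjoint supports, and have mean squares of order $1/K$. By Chernoff's bound, their empirical mean squares are all at least half as large with probability tending to one, uniformly in $t$. The divergence from the zero model is at most $c_2K/R^2$. The same use of Fano's inequality gives a lower bound of order $K/n\asymp n^{-2\beta/(2\beta+1)}$. ∎

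*Proposition 2.* Put $x=1-1/\mathrm{VIF}_j$, and let $\gamma_k$ be the coefficients of $g(X_j)$ in the orthonormal Hermite polynomials of $G_j$. Mehler's formula gives
$$\langle g,\mathcal I_jg\rangle\ge\mathrm E\operatorname{var}\{g(X_j)\mid G_l,\ l\ne j\}=\sum_{k\ge1}(1-x^k)\gamma_k^2.$$
Hence $v_{jk}\le1/(1-x^k)\le1+\mathrm{VIF}_j/k$, because $1-x^k\ge k(1-x)x^k$. Sum over $k$. ∎
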